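# Turkeys with Convictions: The Exact Price of Background Knowledge for Computable Bayesians

Claude

*Autonomous unpublished manuscript*

**Abstract**

A computable Bayesian can imitate any computable method of predicting a binary data stream. Belot showed that this power is lost if the agent is certain that the stream is computable: the streams that such an agent learns form an effectively meagre class. We determine the exact cost of this certainty, and of certainty in any Borel proposition that includes a dense, uniformly computable family of streams. In particular, a discrete computable prior can learn a class if and only if some machine learns the class and it is covered by an effective $F_\sigma$ set of Lebesgue measure zero. If errors may accumulate at any prescribed computable rate, however slow, the cost disappears. A computable prior concentrated on the eventually zero sequences can predict every computable sequence with vanishing error rate. We also settle the questions that Belot left open, refuting his four conjectured answers.

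## 1. Introduction

Suppose that an agent watches a binary sequence unfold and must guess each bit before it appears. The agent is a computable Bayesian, who guesses whichever bit is more probable given the data. The agent also knows something in advance: that the sequence is computable, say, or that its 0's have a certain limiting frequency. It seems that this knowledge should receive prior probability one. What is lost if it does?

The study of computable prediction goes back to Putnam (1963), Bārzdiņš (1972), Podnieks (1974, 1975), and Blum and Blum (1975). One of its lessons is that machines gain power by being allowed to give no answer on some inputs. No machine *learns* every computable sequence, in the sense of making only finitely many errors on each. But Podnieks found a partial machine that *weakly learns* every computable sequence, in the sense that its error rate on each tends to zero. Fortnow *et al.* (1998) brought in effective measure and category to compare the sizes of learnable classes.

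Belot (2024) located Bayesians in this landscape.[1] He showed that every predicting machine is matched exactly by some computable prior (his Proposition 11). He also showed that this generality has a price. A computable prior that is certain of computability must be discrete, and a discrete computable prior can learn only an effectively meagre class (his Proposition 13). He conjectured that a similar restriction applies to weak learning, both for discrete priors and for learners by enumeration. And he asked whether three of his results about category have analogues for measure.

Our main result, Proposition 6, replaces the necessary condition by a necessary and sufficient one, and applies to a wide range of background knowledge.

> Let $K$ be a Borel set of sequences that includes a dense, uniformly computable class. A class $\mathcal A$ can be learned by a computable prior that is certain of $K$ if and only if $\mathcal A$ can be learned by some machine and is covered by an effective $F_\sigma$ set, Lebesgue almost all of which lies in $K$.

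For discrete priors, the resulting size restriction is strictly stronger than effective meagreness, even when the latter is combined with having effective measure zero.

The construction behind this result also shows that the restriction depends entirely on the demand for *finitely* many errors. A discrete prior can imitate any machine with a number of extra errors that grows at an arbitrarily slow computable rate. So some discrete priors weakly learn every computable sequence.

After some preliminaries, we settle the conjectures about learning by enumeration (Section 3), prove the Bayesian results (Section 4), and answer the questions about measure (Section 5).

[1] References to Belot without a date are to this paper. We follow its terminology.

## 2. Framework

### 2.1 *Strings and Measures*

Strings are finite and sequences are infinite; both are binary. We write $S(n)$ for the $n$th bit of $S$ and $S{\restriction}n$ for its first $n$ bits. The length of a string $\sigma$ is $|\sigma|$, and the *basic set* $[\![\sigma]\!]$ consists of the sequences extending $\sigma$. A set of sequences is *dense* if it meets every basic set.

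A *class* is a subset of the set $\mathcal C$ of computable sequences. Sequences $H_1,H_2,\ldots$ are *uniformly computable* if $(j,n)\mapsto H_j(n)$ is computable, and we apply the same term to the class they form. An *order* is a computable, non-decreasing, unbounded function $h:\mathbb N\to\mathbb N$.

A *prior* is a Borel probability measure $\mu$ on $2^\omega$ with $\mu(\sigma):=\mu([\![\sigma]\!])>0$ for every $\sigma$. It is *computable* if $\mu(\sigma)$ can be computed to any precision, uniformly in $\sigma$. It is *certain of* $K$ if $\mu(K)=1$, and *discrete* if it is certain of some countable set. An *atom* of $\mu$ is a sequence of positive probability. We write $\lambda$ for Lebesgue measure, so that $\lambda(\sigma)=2^{-|\sigma|}$.

We will use the following *comparison principle*. If one finite Borel measure is at most another on $[\![\sigma]\!]$ for all sufficiently long $\sigma$, then the same inequality holds on all Borel sets. (It holds for open sets by additivity, and then in general by outer regularity.)

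### 2.2 *Learners*

An *extrapolator* is a Turing machine that computes a possibly partial function from strings to bits. Let $F_{\mathcal M}(S,n)$ be the number of $k<n$ such that $\mathcal M$ fails to output $S(k+1)$ on input $S{\restriction}k$. Thus giving no output counts as an error.

**Definition 1.** Suppose that $\mathcal M$ gives an output on all but finitely many initial segments of $S$. Then $\mathcal M$

a) *learns* $S$ if $F_{\mathcal M}(S,n)$ is bounded;

b) *weakly learns* $S$ if $F_{\mathcal M}(S,n)/n\to0$;

c) *better-than-random learns* $S$ if $\limsup_n F_{\mathcal M}(S,n)/n<1/2$.

To learn a class, in any sense, is to learn each of its members. A class is *learnable* if some extrapolator learns it. Any sequence learned by an extrapolator is computable, since it can be generated from a long enough initial segment by following the predictions.

A *learner by enumeration* has a uniformly computable list of sequences. It searches for the first that extends its input, and outputs the next bit of that sequence.

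**Definition 2.** For a computable prior $\mu$, let $\mathcal M_\mu$ be the extrapolator that outputs $b$ on $\sigma$ if $\mu(b\mid\sigma)>1/2$, and gives no output in case of a tie. We write $F_\mu$ for $F_{\mathcal M_\mu}$. We say that $\mu$ *diffidently (weakly) learns* $S$ if $\mathcal M_\mu$ (weakly) learns $S$. We say that $\mu$ *confidently learns* $S$ if $\mu(S(n+1)\mid S{\restriction}n)\to1$.

If $S$ is an atom of $\mu$, then $\mu(S{\restriction}n)$ has a positive limit. So a computable prior confidently learns its atoms, and they are all computable. It follows that a computable prior is discrete just in case it is certain of $\mathcal C$.

**Example 1** (Bārzdiņš 1971, Blum and Blum 1975). Let $M_0,M_1,\ldots$ be a standard enumeration of the Turing machines. A sequence is *self-describing* if, for some $e$, it begins with $0^e1$ and is computed by $M_e$. The self-describing sequences are learnable: read off $e$ and run $M_e$. By the Recursion Theorem, if $S_0,S_1,\ldots$ are uniformly computable and each $S_e$ begins with $0^e1$, then some $S_e$ is self-describing.

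**Proposition 1** (after Podnieks 1975). For each order $h$ there is an extrapolator $\mathcal M$ with the following property. For every computable $S$, it gives an output on all but finitely many initial segments of $S$, and there is a constant $c_S$ with $F_{\mathcal M}(S,n)\le h(n)+c_S$ for all $n$.

*Proof.* This is the argument given in Belot's Proposition 1, with $h$ in place of the logarithm. On input $\sigma$, dovetail the machines of index less than $h(|\sigma|)$ until one is found to compute a string $\sigma b$, and output $b$. If $M_e$ computes $S$, the search succeeds on $S{\restriction}n$ whenever $h(n)>e$. A machine that supplies a false prediction is never used again. So there are at most $h(n)$ false predictions among the first $n$ bits. □

### 2.3 *Small Classes*

A class is *effectively countable* if it is included in a uniformly computable class.

In the Banach–Mazur game for $\mathcal A$, Players 1 and 2 take turns playing non-empty strings, and Player 2 wins if the concatenation of all moves lies outside $\mathcal A$. The class $\mathcal A$ is *effectively meagre* if Player 2 has a computable winning strategy. The class of self-describing sequences is not effectively meagre (Fortnow *et al.* 1998; see Belot's Proposition 5), and hence neither is $\mathcal C$.

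A *martingale* is a non-negative function $m$ on strings with $m(\varnothing)=1$ and $2m(\sigma)=m(\sigma0)+m(\sigma1)$. A class is an *effective nullset* if some exactly computable, rational-valued martingale tends to infinity along each of its members.

We will need a fourth notion of smallness.

**Definition 3.** An *allowance* is a total computable function $r$ from strings to $\mathbb N$ such that $r(\sigma)\le r(\tau)$ whenever $\tau$ extends $\sigma$. We put
$$B_r=\{S:\sup_n r(S{\restriction}n)<\infty\}.$$
A class is *thin* if it is included in some $B_r$ with $\lambda(B_r)=0$.

The sets $B_r$ are exactly the effective $F_\sigma$ (that is, $\Sigma^0_2$) sets.[2] So the thin classes are an effective counterpart of the $\sigma$-ideal generated by the closed nullsets (see Kurtz 1981 and Brendle *et al.* 2015). Every effectively countable class is thin, since a uniformly computable class is a null $\Sigma^0_2$ set.

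The next two propositions put standard facts into the form we need.

**Proposition 2** (after Mehlhorn 1973, Lisagor 1981). A class $\mathcal A$ is effectively meagre if and only if $\mathcal A\subseteq B_r$ for some allowance $r$ such that every string has an extension with greater $r$-value.

*Proof.* Given such an $r$, Player 2 wins by increasing $r$ on every turn.

Conversely, let $\beta$ be a computable winning strategy for Player 2. A *position* is a finite list of complete rounds played according to $\beta$. Assign a position $p(\rho)$ to each string $\rho$, starting with the empty position for the empty string. If one round can be added to $p(\rho)$ so that the concatenation of all moves is exactly $\rho b$, let $p(\rho b)$ be the result. (There are finitely many candidates for Player 1's move; use the shortest that works.) Otherwise let $p(\rho b)=p(\rho)$.

Let $r(\rho)$ be the number of rounds in $p(\rho)$. This is an allowance. If it is unbounded along $S$, then $S$ results from a play according to $\beta$, so $S\notin\mathcal A$. Finally, given $\rho$, let Player 1 move from $p(\rho)$ so as to reach $\rho0$, and let $\tau$ be the reply of $\beta$. Then $p$ changes at or before $\rho0\tau$, so $r(\rho0\tau)>r(\rho)$. □

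**Proposition 3** (after Schnorr 1971). Let $U_1,U_2,\ldots$ be a computable list of finite unions of basic sets with $\lambda(U_k)\le2^{-k}$. The computable sequences lying in infinitely many $U_k$ form an effective nullset.

*Proof.* Put $d(\sigma)=\sum_k\lambda(U_k\mid[\![\sigma]\!])$. The $k$th term is at most $2^{|\sigma|-k}$, so $d$ is computable and $d(\varnothing)\le1$. The function $d$ satisfies the averaging condition and tends to infinity along each sequence in question.

Compute rationals $q_\sigma$ within $2^{-|\sigma|-1}$ of $d(\sigma0)-d(\sigma)$. Set $f(\varnothing)=2$, $f(\sigma0)=f(\sigma)+q_\sigma$, and $f(\sigma1)=f(\sigma)-q_\sigma$. The approximation errors along any string sum to less than 1, so $f\ge d$. Thus $f/2$ is the required martingale. □

**Corollary 1.** Every thin class is effectively meagre and is an effective nullset.

*Proof.* Suppose $\lambda(B_r)=0$. No basic set is included in $B_r$, so Proposition 2 applies. For fixed $k$, the sets $\{S:r(S{\restriction}n)\le k\}$ decrease with $n$ to a subset of $B_r$. So we can search for one of measure at most $2^{-k}$ and call it $U_k$. Each member of $B_r$ lies in all but finitely many $U_k$, so Proposition 3 applies. □

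[2] For each $k$, the strings with $r(\sigma)\le k$ form a decidable tree, and $B_r$ is the union of the sets of paths through these trees. Conversely, given uniformly decidable trees $T_0,T_1,\ldots$, take $r(\sigma)=\min(\{k:\sigma\in T_k\}\cup\{|\sigma|\})$.

## 3. Weak Learning by Enumeration

A learner by enumeration learns only the sequences on its list. Belot conjectured that the classes such a learner can weakly learn, or better-than-random learn, are at any rate effectively meagre. But a false hypothesis can supply a long run of true predictions, and it is discarded at its first error.

**Proposition 4.** For each order $h$ there is a learner by enumeration $\mathcal E$ with the following property. If $S$ is self-describing and begins with $0^e1$, then $\mathcal E$ gives an output on every initial segment of $S$, and $F_{\mathcal E}(S,n)\le e+1+h(n)$ for all $n$.

*Proof.* Compute $n_1<n_2<\cdots$ with $h(n_k)\ge k$. Call $(e,k)$ *good* if $M_e$ outputs bits on inputs $1,\ldots,n_k$ and the resulting string $\sigma_{e,k}$ begins with $0^e1$. The good pairs form an infinite computably enumerable set. Enumerate them, and let $\mathcal E$ use the corresponding list of sequences $\sigma_{e,k}0^\omega$.

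Let $S$ and $e$ be as in the statement. For all large $k$, the pair $(e,k)$ is good and $\sigma_{e,k}=S{\restriction}n_k$. So $\mathcal E$ gives an output on each initial segment of $S$.

At most $e+1$ errors occur on inputs of length at most $e$. On input $S{\restriction}m$ with $e<m<n$, the hypothesis used begins with $0^e1$, so it has the form $(S{\restriction}n_k)0^\omega$. If it gives a false prediction, then $n_k\le m$, whence $k\le h(n)$, and it is never used again. So there are at most $h(n)$ further errors. □

**Corollary 2.** Some learner by enumeration weakly learns, and hence better-than-random learns, a class that is not effectively meagre.

*Proof.* Take $h(n)=\lfloor\sqrt n\rfloor$. □

## 4. Bayesian Learning with Background Knowledge

### 4.1 *Motivation*

Belot imitates a machine by a prior that is almost a fair coin. The coin is tilted towards the machine's prediction, by an amount that shrinks with the time the prediction takes to compute. Such a prior has no atoms.

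We will use his device, but interrupt it from time to time by committing to a single hypothesis until that hypothesis is refuted. Each commitment costs at most one error, and places at least half of the current probability on one sequence. An allowance will control how often commitments are made.[3]

[3] Sparse interruptions of one predictor by another are used for total extrapolators in Belot (2020, Proposition 3.7). Porter (2015) constructs computable measures that are concentrated on eventually constant sequences but behave in interesting ways elsewhere. His concern is randomness rather than prediction.

### 4.2 *The Construction*

**Proposition 5.** Let $\mathcal M$ be an extrapolator, $r$ an allowance, and $\mathcal H=\{H_1,H_2,\ldots\}$ a dense, uniformly computable class. There is a computable prior $\mu$ such that:

a) $\mathcal M_\mu$ gives an output wherever $\mathcal M$ does, and for every sequence $S$ and every $n$,
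$$F_\mu(S,n)\le F_{\mathcal M}(S,n)+r(S{\restriction}n);$$

b) $\mu(E)=0$ for every Borel set $E$ with $E\cap\mathcal H=\varnothing$ and $\lambda(E\cap B_r)=0$;

c) every member of $\mathcal H\setminus B_r$ is an atom of $\mu$.

*Proof.* By recursion on length, we label each string as either *free* or *committed to* an index $j$. Some committed strings are also called *starts*. Let $c(\sigma)$ be the number of starts among the proper initial segments of $\sigma$.

1. If $\sigma=\rho b$, where $\rho$ is committed to $j$ and $H_j$ extends $\sigma$, then $\sigma$ is committed to $j$ and is not a start.
2. Otherwise, if $c(\sigma)<r(\sigma)$, then $\sigma$ is a start, and is committed to the least $j$ such that $H_j$ extends $\sigma$.
3. Otherwise, $\sigma$ is free.

The search in clause 2 halts because $\mathcal H$ is dense. So the labelling is computable.

Now let $|\sigma|=n$. We specify the conditional probability of one next bit, the other bit receiving the remainder.

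- If $\sigma$ is committed to $j$, put $\mu(H_j(n+1)\mid\sigma)=1-2^{-n-2}$.
- If $\sigma$ is free and $\mathcal M$ halts on $\sigma$ after exactly $t\ge1$ steps with output $b$, put $\mu(b\mid\sigma)=\frac12+2^{-n-t-2}$.
- If $\sigma$ is free and $\mathcal M$ gives no output on $\sigma$, put $\mu(0\mid\sigma)=\frac12$.

At a free string, running $\mathcal M$ for $s$ steps determines these numbers to within $2^{-s}$. All of them lie strictly between 0 and 1. So their products define a computable prior.

*Part (a).* On free strings, $\mathcal M_\mu$ behaves exactly as $\mathcal M$ does. On a string committed to $j$, it outputs the next bit of $H_j$. If this prediction is false, clause 1 does not apply to the next initial segment, and no later initial segment is committed until there is another start. So each start accounts for at most one error on a committed string.

If $\rho$ is the last start among the initial segments of $S{\restriction}n$, the number of such starts is
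$$c(\rho)+1\le r(\rho)\le r(S{\restriction}n).$$
If there is no such start, all these initial segments are free. This proves (a).

*Part (b).* A committed string that immediately follows a free one is a start. So each sequence is of one of three kinds:

- it has infinitely many starts;
- its initial segments are eventually all committed to one index $j$, in which case it equals $H_j$;
- its initial segments are eventually all free.

Let $\sigma$ be a start of length $n$, committed to $j$. Every longer initial segment of $H_j$ falls under clause 1. So $H_j$ has no later start, and
$$\mu(\{H_j\})=\mu(\sigma)\prod_{m\ge n}(1-2^{-m-2})\ \ge\ \mu(\sigma)/2.\tag{1}$$
Let $W_k$ be the set of sequences with at least $k$ starts, for $k\ge1$. It is the disjoint union of the sets $[\![\sigma]\!]$, where $\sigma$ ranges over the starts with $c(\sigma)=k-1$. By (1), $\mu(W_{k+1})\le\mu(W_k)/2$. So the sequences of the first kind have probability zero.

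The sequences of the second kind lie in $\mathcal H$, and hence outside $E$.

For the third kind, let $Q_\rho$ be the closed set of sequences that extend $\rho$ and whose initial segments of length at least $|\rho|$ are all free. If $S\in Q_\rho$ and $n\ge|\rho|$, then $r(S{\restriction}n)\le c(S{\restriction}n)=c(\rho)$. Thus $Q_\rho\subseteq B_r$. If $|\sigma|\ge|\rho|$ and $[\![\sigma]\!]$ meets $Q_\rho$, then
$$\mu(\sigma)\le\prod_{m=|\rho|}^{|\sigma|-1}\frac{1+2^{-m-2}}{2}\le 2^{|\rho|+1}\lambda(\sigma),$$
since $\prod_{m\ge0}(1+2^{-m-2})\le \exp(1/2)<2$. By the comparison principle, the restriction of $\mu$ to $Q_\rho$ is at most $2^{|\rho|+1}\lambda$. Hence
$$\mu(E\cap Q_\rho)\le2^{|\rho|+1}\lambda(E\cap B_r)=0.$$
There are countably many $\rho$, so $\mu(E)=0$.

*Part (c).* Suppose $H_j\notin B_r$. Since each $Q_\rho\subseteq B_r$, the sequence $H_j$ is not of the third kind. Every start along $H_j$ is committed to an index at most $j$. No index is used by two of these starts, since a new start occurs only after the previous hypothesis has been refuted. So $H_j$ is not of the first kind either. It therefore equals the hypothesis chosen at its last start, and is an atom by (1). □

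When $r=0$, every string is free, and we recover Belot's exact imitation of $\mathcal M$.

### 4.3 *The Price of Certainty*

We can now prove our main result.

**Proposition 6.** Let $K$ be a Borel set that includes a dense, uniformly computable class. For any class $\mathcal A$, the following are equivalent.

i) Some computable prior that is certain of $K$ diffidently learns $\mathcal A$.

ii) $\mathcal A$ is learnable, and there is an allowance $r$ with $\mathcal A\subseteq B_r$ and $\lambda(B_r\setminus K)=0$.

*Proof.* Assume (ii). Let $\mathcal M$ learn $\mathcal A$, and let $\mathcal H\subseteq K$ be dense and uniformly computable. Take $\mu$ from Proposition 5. For $S\in\mathcal A$, both $F_{\mathcal M}(S,n)$ and $r(S{\restriction}n)$ are bounded, so $\mu$ diffidently learns $S$ by part (a). Part (b), applied to the complement of $K$, gives $\mu(K)=1$.

Now let $\mu$ be as in (i). Then $\mathcal M_\mu$ learns $\mathcal A$. The ratio $R(\sigma)=\lambda(\sigma)/\mu(\sigma)$ is computable, so we can compute a natural number $a(\sigma)$ with
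$$R(\sigma)\le a(\sigma)\le R(\sigma)+2.$$
Let $r(\sigma)$ be the maximum of $a$ over the initial segments of $\sigma$, including $\sigma$ itself. This is an allowance.

If $S\in\mathcal A$, then $\mu(S(n+1)\mid S{\restriction}n)>1/2$ for all large $n$. So $R(S{\restriction}n)$ is eventually decreasing, and $S\in B_r$.

Let $P_k$ be the set of sequences along which $r$ never exceeds $k$. If $[\![\sigma]\!]$ meets $P_k$, then $\lambda(\sigma)\le k\mu(\sigma)$. By the comparison principle, $\lambda(P_k\cap E)\le k\mu(E)$ for every Borel set $E$. Taking $E$ to be the complement of $K$ gives $\lambda(P_k\setminus K)=0$. Since $B_r=\bigcup_kP_k$, we have (ii). □

**Corollary 3.** For any class $\mathcal A$, the following are equivalent.

i) Some discrete computable prior diffidently learns $\mathcal A$.

ii) Some computable prior that is certain of a Borel set of Lebesgue measure zero diffidently learns $\mathcal A$.

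iii) $\mathcal A$ is learnable and thin.

iv) For every dense, uniformly computable $\mathcal H$, some computable prior that is certain of $\mathcal H$ diffidently learns $\mathcal A$.

*Proof.* Clearly (iv) implies (i), and (i) implies (ii). Given (ii), add the eventually zero sequences to the nullset and apply Proposition 6 to obtain (iii). Given (iii), apply Proposition 6 with $K=\mathcal H$ to obtain (iv). □

So certainty that the data stream is eventually zero costs no more than certainty that it is computable. Indeed, knowledge about the long run comes at one of only two prices.

**Corollary 4.** Let $K$ be a Borel set that contains a computable sequence and is closed under changing finitely many bits. Then $\lambda(K)$ is 1 or 0. In the first case, the classes diffidently learnable by computable priors certain of $K$ are exactly the learnable classes. In the second case, they are exactly the learnable thin classes.

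*Proof.* The first claim is Kolmogorov's zero-one law. The finite variants of a computable member of $K$ form a dense, uniformly computable subclass of $K$, so Proposition 6 applies. If $\lambda(K)=1$, take $r=0$. If $\lambda(K)=0$, then $\lambda(B_r\setminus K)=\lambda(B_r)$. □

**Example 2.** Let $\mathcal L$ consist of the self-describing sequences that omit the substring 100, together with the sequences $\sigma0^\omega$ where $\sigma$ omits 100. Belot shows that $\mathcal L$ is learnable, but that no learner by enumeration, and hence no total extrapolator, can better-than-random learn it (his Example 2 and Proposition 6). In particular, $\mathcal L$ is not effectively countable.

No member of $\mathcal L$ contains 1001, and the sequences omitting 1001 form an effectively closed set of measure zero. So $\mathcal L$ is thin. By Corollary 3, some discrete computable prior diffidently learns $\mathcal L$, although no total machine can even beat chance throughout this class.

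### 4.4 *Weak Learning*

**Proposition 7.** Let $\mathcal M$ be an extrapolator, $h$ an order, and $\mathcal H=\{H_1,H_2,\ldots\}$ a dense, uniformly computable class. There is a discrete computable prior $\mu$, whose atoms are exactly the members of $\mathcal H$, such that $\mathcal M_\mu$ gives an output wherever $\mathcal M$ does and
$$F_\mu(S,n)\le F_{\mathcal M}(S,n)+h(n)\quad\text{for all }S\text{ and }n.$$
If the $H_j$ are pairwise distinct, the weights $\mu(\{H_j\})$ are computable uniformly in $j$.

*Proof.* Apply Proposition 5 with $r(\sigma)=h(|\sigma|)$, so that $B_r$ is empty. Part (a) gives the claims about predictions, part (b) gives $\mu(\mathcal H)=1$, and part (c) makes each $H_j$ an atom. If the $H_j$ are distinct, the proof of part (c) shows that some initial segment of $H_j$ is a start committed to $j$. We can search for it and then evaluate the product in (1). □

So under the hypothesis of Proposition 6, certainty of $K$ places no restriction on which classes can be weakly or better-than-random learned.

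**Corollary 5.** Let $h$ be an order and $\mathcal H$ a dense, uniformly computable class. There is a discrete computable prior $\mu$, with $\mathcal H$ as its set of atoms, such that for every computable $S$ and all sufficiently large $n$, $\mathcal M_\mu$ gives an output on $S{\restriction}n$ and $F_\mu(S,n)\le h(n)$. In particular, some computable prior concentrated on the eventually zero sequences diffidently weakly learns every computable sequence.

*Proof.* Apply Propositions 1 and 7, each with the order $\lfloor h/3\rfloor$. The resulting bound $2\lfloor h(n)/3\rfloor+c_S$ is eventually at most $h(n)$. For the last claim, take $h(n)=\lfloor\sqrt n\rfloor$. □

These priors confidently learn their atoms. So they give probability one to their own confident success, while also weakly learning every computable sequence to which they give probability zero.

**Remark 1.** The order in Corollary 5 has to be fixed in advance, as the usual diagonal argument shows. Suppose an extrapolator gives outputs on all but finitely many initial segments of each computable sequence. Given a string, we can find by dovetailing an extension on which it gives an output, and append the opposite bit. Repeating this yields a computable sequence with a computable increasing list of positions at which errors occur. The counting function $g$ of this list is an order, and the bound of Corollary 5 fails for $h=\lfloor g/2\rfloor$.

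### 4.5 *Less than Certainty*

High prior credence in computability costs nothing. Let $\delta$ be the point mass at $0^\omega$, let $\mu$ be a computable prior, and let $\varepsilon\in(0,1)$ be rational. Then $(1-\varepsilon)\delta+\varepsilon\mu$ has $0^\omega$ as an atom and agrees with $\mu$ once a 1 has been seen. So it diffidently learns everything that $\mu$ does.

An intermediate demand is that no finite body of data should reduce the probability of computability to zero. For a computable prior, this says that its atoms are dense. Effective meagreness turns out to be the exact price of this demand.

**Proposition 8.** For any class $\mathcal A$, the following are equivalent.

i) Some computable prior with a dense set of atoms diffidently learns $\mathcal A$.

ii) $\mathcal A$ is included in a dense learnable class.

iii) $\mathcal A$ is learnable and effectively meagre.

*Proof.* The first two implications follow Belot's argument for his Proposition 13. Since $\mathcal M_\mu$ learns the atoms of $\mu$, (i) implies (ii). Every dense learnable class is effectively meagre (his Proposition 2), so (ii) implies (iii).

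Assume (iii). Let $\mathcal M$ learn $\mathcal A$, and take $r$ from Proposition 2 above. For each string $\sigma$, build a sequence $H_\sigma$ by beginning with $\sigma$ and repeatedly passing to the first extension with greater $r$-value. These sequences form a dense, uniformly computable class $\mathcal H$ disjoint from $B_r$. The prior of Proposition 5 diffidently learns $\mathcal A$ by part (a), and has every member of $\mathcal H$ as an atom by part (c). □

## 5. Measure and Category

It remains to show that these conditions differ for learnable classes. Following Fortnow *et al.* (1998), we diagonalize within the self-describing sequences.

For $j\ge1$, let *block* $j$ consist of positions $2^j+1,\ldots,2^{j+1}$. Let $Z_j$ be the set of sequences that are 0 throughout block $j$, so that $\lambda(Z_j)=2^{-2^j}$. Let $\mathcal X$ be the class of self-describing sequences that lie in $Z_j$ for only finitely many odd $j$. Let $\mathcal Y$ consist of the members of $\mathcal X$ that lie in $Z_j$ for infinitely many even $j$.

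**Proposition 9.** Both $\mathcal X$ and $\mathcal Y$ are learnable and effectively meagre. Moreover:

a) $\mathcal X$ is not an effective nullset;

b) $\mathcal Y$ is an effective nullset but is not thin.

*Proof.* Both classes are learnable by Example 1. Player 2 wins the game for either class by playing, on each turn, enough 0's to fill a fresh odd-numbered block.

For (a), let $m$ be an exactly computable martingale. Given $e$, pad $0^e1$ with 0's to a length $2^i$ with $i\ge1$, and then fill the remaining blocks in turn. If the string $\rho$ built so far has length $L=2^j$, append the first $L$-bit string $\tau\ne0^L$ that minimizes $m(\rho\tau)$ among such strings. The sum of $m(\rho\tau)$ over all $L$-bit strings is $2^Lm(\rho)$, so our choice satisfies
$$m(\rho\tau)\le\frac{m(\rho)}{1-2^{-L}}.$$
Since $\prod_j(1-2^{-2^j})>0$, the values $m(S_e{\restriction}2^j)$ along the resulting sequence $S_e$ are bounded. The $S_e$ are uniformly computable, so one of them is self-describing. That one belongs to $\mathcal X$, and $m$ does not tend to infinity along it.

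For (b), Proposition 3 with $U_j=Z_j$ shows that $\mathcal Y$ is an effective nullset. Now let $r$ be any allowance with $\lambda(B_r)=0$. Given $e$, let $\rho_0$ be $0^e1$ padded with 0's to a length $2^i$, with $i\ge2$ even.

Suppose that $\rho_k$ has length $2^j$ with $j$ even. The sequences that extend $\rho_k0^{2^j}$ and lie in no $Z_\ell$ with $\ell>j$ form a set of positive measure. So one of them is outside $B_r$. We can therefore find by search a string $\rho_{k+1}$ such that:

- it extends $\rho_k0^{2^j}$ and has length $2^{j'}$ for some even $j'>j$;
- it contains a 1 in block $\ell$ whenever $j<\ell<j'$;
- $r(\rho_{k+1})>k$.

Let $S_e$ be the limit of the $\rho_k$. It lies outside $B_r$, in $Z_j$ for infinitely many even $j$, and in no $Z_j$ with $j>i$ odd. The $S_e$ are uniformly computable, so one is self-describing and belongs to $\mathcal Y$. Hence $\mathcal Y\not\subseteq B_r$. □

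Thus no discrete computable prior diffidently learns $\mathcal Y$, although $\mathcal Y$ is learnable and is small in the senses of both measure and category.

In his Remark 1, Belot asks whether his Propositions 2, 7, and 13 remain true with "effective nullset" in place of "effectively meagre". The answers are no, yes, and yes.

**Corollary 6.**

a) Some dense learnable class is not an effective nullset.

b) Any dense class that is better-than-random learned by a learner by enumeration is an effective nullset.

c) Any class diffidently learned by a discrete computable prior is an effective nullset.

*Proof.* For (a), use Proposition 8 to enlarge $\mathcal X$ to a dense learnable class. Part (c) follows from Corollaries 1 and 3.

For (b), the learner $\mathcal E$ must be total, as Belot observes, since if it gives no output on a string then it gives none on any extension. So the class is included in the $\Sigma^0_2$ set
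$$\{S:\exists k\ge1\ \forall n\ge k\ \ F_{\mathcal E}(S,n)/n\le 1/2-1/k\}.$$
Under $\lambda$, the errors of a total extrapolator are independent events of probability $1/2$. By the strong law of large numbers, the displayed set has measure zero. Hence the class is thin, and Corollary 1 applies. □

## 6. The Final Tally

| Demand on the computable prior | Exactly which classes can be learned | Source |
|---|---|---|
| None | Learnable | Belot, Proposition 11 |
| Computability is never ruled out | Learnable and effectively meagre | Proposition 8 |
| Computability is certain | Learnable and thin | Corollary 3 |
| Learning is confident | Effectively countable | Belot, Propositions 3 and 9 |

Table 1: The price of four demands. The first three rows concern diffident learning.

Each row of Table 1 admits strictly fewer classes than the row above it. The three gaps are witnessed, in order, by the self-describing sequences, by $\mathcal Y$, and by $\mathcal L$.

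| Question | Conjectured | Answer |
|---|---|---|
| Can a learner by enumeration weakly learn a class that is not effectively meagre? | No | Yes (Corollary 2) |
| Can one better-than-random learn such a class? | No | Yes (Corollary 2) |
| Can a discrete computable prior diffidently weakly learn such a class? | No | Yes (Corollary 5) |
| Can one diffidently weakly learn every computable sequence? | No | Yes (Corollary 5) |

Table 2: The four entries left open in Belot's tables.

Belot identified two costs of being a powerful computable Bayesian: a loss of confidence, and an inability to build background knowledge into the prior. Our results leave the first in place and determine the extent of the second. Discrete priors can outperform all total machines, even when only finitely many errors are permitted. But for an agent held to that standard, certainty of computability excludes exactly those learnable classes that are not thin. An agent who can tolerate errors that accumulate at an arbitrarily slow computable rate can keep that certainty and succeed on every computable data stream.
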